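# A SHORT PROOF OF THE WORST-CASE RATIO OF CYCLIC TRANSFER ALGORITHMS FOR VEHICLE ROUTING

Claude

*Autonomous unpublished manuscript*

Thompson and Psaraftis showed that, on the single-depot Euclidean vehicle routing problem with $m$ vehicles and optimally sequenced routes, the cyclic $k$-transfer algorithm has worst-case ratio $m$ for every $k$. This note gives a simpler, self-contained proof. The extremal instance puts all demands at one point, so the cost of a solution only counts its nonempty routes. The instance needs no tour estimate and no limit, and it attains the ratio exactly. A second demand point covers the case in which every vehicle must be used. We also show that, for $m\ge 3$ and weighted demands, the ratio remains $m$ when a cyclic transfer may move any number of demands.

---

Local search for vehicle routing can change the order of the stops on a route, or it can change which vehicle serves a demand. Cyclic transfers (Thompson 1988, Thompson and Orlin 1989) are moves of the second kind: several routes are arranged in a cycle, and each hands some demands to the next. They are an early example of very large-scale neighborhood search (Ahuja et al. 2002).

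The main worst-case result for these moves is Theorem 2 of Thompson and Psaraftis (1993). It concerns the single-depot Euclidean vehicle routing problem (VRP) with $m$ vehicles, each routed optimally through its own demands. For every $k$, a solution that no cyclic $k$-transfer improves costs at most $m$ times the optimum, and this factor cannot be lowered. Their proof, the only one we know, quotes the upper bound from Thompson (1988). It obtains the lower bound as a limit of planar instances with $2m-1$ demand sites.

In this note we show that one site suffices. We keep their device of giving each vehicle $k+1$ distant demands and dispense with the geometry around it. We prove the upper bound as well, so no outside result is needed.

Section 1 gives the definitions. Section 2 proves the theorem and compares the proof with earlier work. Section 3, which that proof does not use, treats transfers of unrestricted size.

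## 1. CYCLIC TRANSFERS AND LOCAL OPTIMA

An instance of the Euclidean VRP has a depot in the plane, $m$ vehicles of capacity $Q$, and finitely many demands, each with a location and a positive weight. As in Thompson and Psaraftis, several demands may share a location. A *feasible solution* divides the demands into routes $I^1,\dots,I^m$, each of weight at most $Q$. Routes may be empty; Theorem 2 shows that this convention does not affect the ratio.

Let $f(I)$ be the length of a shortest closed tour through the depot and the demands of $I$, with $f(\emptyset)=0$. The *cost* of a solution is $\sum_j f(I^j)$. We write $z^*$ for the least cost of a feasible solution, and consider only feasible instances with $z^*>0$.

A *cyclic transfer* is given by a cyclic permutation $\rho$ of some of the routes, together with a set $S^j\subseteq I^j$ for each of these routes. It moves every $S^j$ to route $\rho(j)$ at once, and it is allowed only if the result is feasible. In a *cyclic $k$-transfer*, each $S^j$ has exactly $k$ members. In the variant with *dummy demands*, some of the $k$ members may be fictitious, so each $S^j$ contains at most $k$ real demands.

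The *cyclic $k$-transfer algorithm* starts from any feasible solution and performs cost-reducing cyclic $k$-transfers until none exists. Its possible outputs are therefore exactly the feasible solutions that admit no such transfer, which are called *cyclic $k$-transfer optimal*. The *worst-case ratio* $R_{wc}$ is the supremum of cost divided by $z^*$, taken over all such solutions of all instances with $m$ vehicles.

## 2. THE WORST-CASE RATIO

The lower bound rests on one observation: a cyclic $k$-transfer cannot empty a route that holds more than $k$ demands.

**Theorem 1.** (Thompson and Psaraftis) *For all $m,k\ge1$, the cyclic $k$-transfer algorithm for the Euclidean VRP, with or without dummy demands, has $R_{wc}=m$.*

**Proof.** The tours of an optimal solution, driven one after another, form a closed walk of length $z^*$ through the depot and all demands. Skipping stops does not lengthen a walk, so $f(I)\le z^*$ for every set $I$ of demands. Hence every solution costs at most $mz^*$.

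Now put $m(k+1)$ unit demands at one point at distance 1 from the depot, and let $Q=m(k+1)$. Every nonempty route costs 2 and one vehicle can carry everything, so $z^*=2$. Give each vehicle $k+1$ demands instead, at cost $2m=mz^*$. A cyclic $k$-transfer empties no route, so it leaves the cost unchanged. This solution is therefore cyclic $k$-transfer optimal. ∎

The proof shows that the supremum is attained. It works unchanged for any larger $Q$, and so for the uncapacitated problem. Its first half uses only the triangle inequality, so the ratio over all metric instances is also $m$.

The optimal solution above leaves $m-1$ vehicles idle. One may prefer to require that every vehicle be used, or that $m$ be the smallest feasible fleet size, as it is in the example of Thompson and Psaraftis. Filling the spare capacity with demands near the depot meets both requirements.

**Theorem 2.** *For all $m,k\ge1$, with or without dummy demands, $R_{wc}$ is still $m$ over instances that have exactly $mQ$ unit demands, none at the depot. In these instances every feasible solution fills all $m$ vehicles.*

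**Proof.** Call the demands of the preceding instance *far*. Fill each of the $m$ routes to capacity with *near* unit demands, placed on the segment from the depot to the far point, at distance $\delta\in(0,1)$ from the depot. Any route with a far demand still costs 2, and every route keeps a far demand under a cyclic $k$-transfer. The solution thus remains cyclic $k$-transfer optimal, with cost $2m$. Giving all $Q$ far demands to one vehicle and the near demands to the others costs $2+2(m-1)\delta$. Let $\delta\to0$. ∎

These instances descend from that of Thompson and Psaraftis, and the numbers $k+1$ and $m(k+1)$ are theirs. They draw $m$ rays from the depot at angular spacing $\delta$, with an outer site on every ray and an inner site on all but one. They then estimate a tour that crosses the rays and let $\delta$ tend to zero. Merging the rays and deleting the inner demands gives the instance of Theorem 1. The number of sites falls from $2m-1$ to one, and the number of demands from $(m^2-m+1)(k+1)$ to $m(k+1)$. Since all nonempty routes then have the same length, both the optimum and local optimality can be read off by counting routes. Theorem 2 shows that separate rays are unnecessary even when the whole fleet is required.

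The upper bound is the standard shortcutting argument. Thompson and Psaraftis credit the bound to Thompson's thesis, which we know only through their account.

## 3. TRANSFERS OF UNRESTRICTED SIZE

The examples so far, including the original one, depend on the limit of $k$ demands moved per route. It is natural to ask whether the ratio improves when the sets $S^j$ may have any size, including zero. We call a solution *cyclic transfer optimal* if no such transfer reduces its cost.

With two vehicles it does improve. The transfer with $S^1=I^1\cap J^2$ and $S^2=I^2\cap J^1$ turns $(I^1,I^2)$ into any other feasible solution $(J^1,J^2)$, so every cyclic transfer optimal solution is optimal.

With more vehicles a different obstruction appears: each new route draws its demands from at most two old routes. To exploit this we use the textbook triple $6,10,15$, in which every two numbers share a prime factor but the three together do not.

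**Theorem 3.** *Let $m\ge3$. For the Euclidean VRP with weighted demands, the worst-case ratio of cyclic transfer optimal solutions is $m$. The weights $1,6,10,15$ suffice.*

**Proof.** The upper bound in Theorem 1 holds for every solution. For the lower bound, use the near and far points of Theorem 2, and let $Q=60m+1$. A *block* is a set of near demands of one of three kinds: five of weight 6, three of weight 10, or two of weight 15. Every block weighs 30.

Give each vehicle one far demand of weight 1 and $2m$ blocks of a single kind, using each kind on at least one vehicle. This solution costs $2m$. The total weight is $mQ$, so every route of every feasible solution weighs exactly $Q$.

Suppose that a cyclic transfer produces a route with no far demand. That route draws on at most two of the original routes, so it contains at most two of the weights $6,10,15$. Its total weight is then divisible by 2, 3, or 5, which contradicts $Q\equiv1\pmod{30}$. Hence every route has a far demand after any feasible transfer, and the cost stays $2m$. The solution is cyclic transfer optimal.

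To build a cheap solution, set aside $m-1$ blocks of each kind. The number of other blocks is
$$2m^2-3(m-1)\;\ge\;(m-1)(2m-1).$$
Load each of $m-1$ vehicles with $2m-1$ of these other blocks, and with one demand of each weight $6,10,15$ from the blocks set aside. Each load weighs $30(2m-1)+31=Q$. The remaining demands, which include all the far ones, therefore weigh $Q$ and fit on the last vehicle. Thus $z^*\le 2+2(m-1)\delta$, and the ratio tends to $m$ as $\delta\to0$. ∎

For each $m\ge3$, this one family of instances gives the lower bound for all $k$ simultaneously.

## 4. CONCLUSION

The worst-case ratio of the cyclic $k$-transfer algorithm follows from two facts. No optimally sequenced route costs more than an entire optimal solution, and no cyclic $k$-transfer can empty a route with $k+1$ demands. One demand site turns these facts into the exact ratio $m$, and two sites suffice when every vehicle must be full. With weighted demands and at least three vehicles, removing the limit on transfer size leaves the ratio at $m$. That last construction relies on unequal weights, and we have not determined the ratio of unrestricted transfers for unit demands.
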